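# A short proof of the Edgeworth expansion for finite-population U-statistics

Claude

*Autonomous unpublished manuscript*

Bloznelis and Götze (2000) bounded the error of the one-term Edgeworth expansion for a U-statistic of degree 2 in a sample of size $N$ drawn without replacement. Their bound is $O(N^{-1})$ when the standardized fourth moments are bounded, the linear part satisfies a uniform Cramér type condition and the sampling fraction stays away from 1. We give a short proof of their inequality by writing the statistic as a quadratic polynomial in independent random signs. The proof also gives a sharper inequality, in which the quadratic part enters through its second moment only.

*Keywords:* Edgeworth expansion; hypercontractivity; random signs; sampling without replacement; U-statistic

## 1. Introduction and results

Let $X_1,\dots,X_n$ be a uniformly random ordering of a population $\mathscr A$ of size $n$, and let $2\le N<n$. Then $X_1,\dots,X_N$ is a sample drawn without replacement. Put $p=N/n$ and $q=1-p$. For a real symmetric kernel $\mathscr H$, consider
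$$U=\sum_{1\le i<j\le N}\mathscr H(X_i,X_j),$$
and suppose that $\mathrm EU=0$. Hoeffding's decomposition reads
$$U=L+Q,\qquad L=\sum_{i=1}^N g_1(X_i),\qquad Q=\sum_{1\le i<j\le N}g_2(X_i,X_j),\tag{1.1}$$
where $g_1=(N-1)g$, $g_2(a,b)=\mathscr H(a,b)-g(a)-g(b)$ and $g(a)=\frac{n-1}{n-2}\mathrm E(\mathscr H(X_1,X_2)\mid X_1=a)$. Apart from the symmetry of $g_2$, we shall use only that
$$\sum_{b}g_1(b)=0,\qquad \sum_{b:\,b\ne a}g_2(a,b)=0\quad\text{for every }a\in\mathscr A.\tag{1.2}$$

For linear statistics, the central limit theorem is due to Erdős and Rényi (1959), a Berry–Esseen bound to Höglund (1978) and an Edgeworth expansion to Robinson (1978). For $U$, Kokic and Weber (1990) obtained a one-term expansion with remainder $o(N^{-1/2})$. Bloznelis and Götze (2000) reached the order $O(N^{-1})$ by adapting the method that Bentkus *et al.* (1997) had developed for independent observations. General symmetric statistics are treated in Bloznelis and Götze (2002). Our purpose is to give a simpler proof of the theorem of Bloznelis and Götze (2000).

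Suppose that $\sigma^2=N\mathrm Eg_1^2(X_1)>0$, and write
$$\alpha=N^{3/2}\mathrm Eg_1^3(X_1),\qquad \kappa=N^{5/2}\mathrm Eg_2(X_1,X_2)g_1(X_1)g_1(X_2),$$
$$\beta_r=\mathrm E|N^{1/2}g_1(X_1)|^r,\qquad \gamma_r=\mathrm E|N^{3/2}g_2(X_1,X_2)|^r.$$
The quantity to be estimated is $\Delta=\sup_x|F(x)-G(x)|$, where $F(x)=\mathrm P\{U\le\sigma x\}$,
$$G(x)=\Phi\Big(\frac x{\sqrt q}\Big)-\frac{(q-p)q^{-1/2}\alpha+3q^{1/2}\kappa}{6\sigma^3N^{1/2}}\,\Phi'''\Big(\frac x{\sqrt q}\Big),\tag{1.3}$$
and $\Phi$ is the standard normal distribution function. Fix $0<b_1\le1/4$; Bloznelis and Götze suggest $b_1=0.0001$. With $Z=\sqrt Ng_1(X_1)/\sigma$, the Cramér type condition is
$$\rho=1-\sup\big\{|\mathrm Ee^{itZ}|:\ b_1/\mathrm E|Z|^3\le|t|\le N^{1/2}\big\}>0.\tag{1.4}$$

**Theorem 1.1.** *If $\sigma>0$ and (1.4) holds, then, with an absolute constant $A$,*
$$\Delta\le\frac A{qN}\Big(\frac{\beta_4}{\sigma^4}+\frac{\gamma_2}{\sigma^2}+\frac1\rho\Big).$$

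This contains Theorems 1.1 and 1.2 of Bloznelis and Götze (2000), which are the two assertions of the following corollary.

**Corollary 1.2.** *Under the same assumptions,*
$$\Delta\le\frac{3A}N\,\frac{\beta_4+\gamma_4}{\rho^2q^2\sigma^4}.$$
*If $g_2=0$, then $\Delta\le 2A\beta_4/(N\rho^2q\sigma^4)$.*

The original proof expands the characteristic function of $U$ inside the Erdős–Rényi integral. It uses blocks of observations whose size varies with two frequency variables, estimates a long sequence of remainders one by one, and refers to a preprint for two of the estimates. Here we first condition so that $U$ becomes a quadratic polynomial in independent signs, and we choose a smoothing bandwidth that is also such a polynomial. One inequality, Lemma 5.1, then controls the smoothing error, the Taylor remainder in $Q$ and the large frequencies. A single block suffices, and the Erdős–Rényi integral is needed only for a linear exponent, where it factorizes. Beyond textbook facts we quote only Prawitz's smoothing inequality and Bonami's moment inequality.

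Several ideas are borrowed. Data-dependent smoothing, combined with conditioning outside a small block, comes from Bentkus *et al.* (1997) and Bloznelis and Götze (2000). Passing to the complementary sample is a known device; see Bloznelis and Götze (2001; 2002). Generating a sample from random pairs and signs is standard in combinatorics; see Kwan *et al.* (2019) and Grebennikov and Kwan (2025). Lemma 5.1 is a weighted $L^2$ variant of Theorem 3 of Berkowitz (2018), who also combines Taylor's formula with hypercontractivity. For independent observations, error bounds linear in the variance of the nonlinear part were proved by Alberink and Bentkus (2001) and Jing *et al.* (2026). Those bounds assume no Cramér condition and contain a term of order $N^{-1/2}$.

Section 2 expresses (1.4) in terms of random pairs. Section 3 proves the results, using a calculation made in Section 4. Section 5 contains two short lemmas and the two quoted inequalities.

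## 2. Smoothness conditions

In this section $\sigma=1$ and $N\le n/2$. Put
$$\delta=\frac{4\beta_4+\gamma_2+\rho^{-1}}N,\qquad m(t)=\min\{t^2,\delta^{-1}\}.\tag{2.1}$$

Draw $A_1,A_1',\dots,A_N,A_N'$ from $\mathscr A$ without replacement. Independently, take independent uniform signs $\varepsilon_1,\dots,\varepsilon_N\in\{-1,1\}$. We realize the sample by setting $X_k=A_k$ if $\varepsilon_k=1$, and $X_k=A_k'$ otherwise. Given the pairs $(A_k,A'_k)$, the statistic $Q$ is a polynomial of degree at most 2 in the signs, and
$$L=d_0+\sum_{k=1}^Nd_k\varepsilon_k,\qquad d_k=\tfrac12\big(g_1(A_k)-g_1(A_k')\big)\quad(1\le k\le N),$$
where $d_0$ depends on the pairs only. Write
$$S(t)=\sum_{k=1}^N\sin^2(td_k).$$
Condition (1.4) is used only through the next lemma.

**Lemma 2.1.** *Let $c_1=e^{-4}/16$. For $0<t\le1/\delta$,*
$$\mathrm P\{S(t)<c_1m(t)\}\le e^{-c_1/\delta}.$$

**Proof.** Put $v_k=\min\{1,\sin^2(td_k)/(\delta m(t))\}$. We first check that
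$$N\mathrm Ev_1\ge1/(4\delta).\tag{2.2}$$
Note that $\mathrm Ed_1^2\ge1/(2N)$ and $\mathrm E|d_1|^r\le\beta_rN^{-r/2}$, and that $\sin^2x\ge x^2-|x|^r$, for $r=3,4$.

If $t^2\le1/\delta$, then $v_1\ge d_1^2/\delta-d_1^4/\delta^2$, and (2.2) follows from $\delta\ge4\beta_4/N$. If $t^2>1/\delta$, then $v_1=\sin^2(td_1)$, and there are two possibilities. For $t\le b_1\sqrt N/\beta_3$ we have
$$N\mathrm Ev_1\ge t^2/2-t^3\beta_3/\sqrt N\ge t^2/4.$$
For larger $t$, condition (1.4) applies at the point $t/\sqrt N$, because $t\le1/\delta\le N$. It gives
$$N\mathrm Ev_1=\frac{Nn}{2(n-1)}\big(1-|\mathrm Ee^{itg_1(X_1)}|^2\big)\ge\frac{N\rho}2\ge\frac1{2\delta}.$$
Thus (2.2) holds in all cases.

Let $W_k=v_1+\dots+v_k$. We use a standard switching argument. Any possible value of $(A_k,A_k')$ is carried to any other by a permutation of $\mathscr A$ that moves at most four points. This permutation carries one conditional law of the pairs to the other, and changes $W_{k-1}$ by at most 4. Hence
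$$\mathrm E(e^{-W_{k-1}}\mid A_k,A_k')\ge e^{-4}\,\mathrm Ee^{-W_{k-1}}.$$
Since $e^{-v_k}\le1-v_k/2$, we get $\mathrm Ee^{-W_k}\le(1-\frac12e^{-4}\mathrm Ev_1)\,\mathrm Ee^{-W_{k-1}}$. By (2.2), $\mathrm Ee^{-W_N}\le e^{-2c_1/\delta}$. Finally, $S(t)<c_1m(t)$ implies $W_N<c_1/\delta$, and Markov's inequality completes the proof. □

## 3. Proofs

The proof of Theorem 1.1 has four steps. The first reduces the problem to the setting of Section 2. The second constructs a random bandwidth $\Theta$. In the third, Prawitz's inequality, with its kernel $K$, reduces the theorem to an estimate for $\mathrm EK(t\Theta)e^{itU}$. In the fourth we replace this function by $\mathrm E(1+itQ)e^{itL}$, which is evaluated in Section 4.

### 3.1. Notation

The letters $c,C$ stand for positive absolute constants that may change from line to line. Both $a\ll b$ and $a=O(b)$ mean $|a|\le Cb$. We write $\mathrm E^*$ for expectation given the pairs, and $\|\cdot\|$ for the $L^2$ norm with respect to the signs alone. For $t>0$ put
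$$w(t)=\min\{t,t^{-1/2}\}.$$
Then $\int_0^\infty w(t)\,dt/t=3$, and $w(t)\ge\delta$ for $\delta\le t\le1/\delta$.

For $u\in\mathbb C^{\mathscr A}$ let $\mathscr Q(u)=\frac12\sum_{a\ne b}g_2(a,b)u_au_b$. By (1.2),
$$\mathscr Q(u+z\mathbf 1)=\mathscr Q(u),\qquad z\in\mathbb C,\tag{3.1}$$
where $\mathbf 1$ is the vector of ones. We shall also use the elementary inequality
$$\sin^2(x+y)\ge\tfrac12\sin^2x-y^2.\tag{3.2}$$

### 3.2. Proof of Theorem 1.1

*Step 1: Reductions.* We prove the bound for all statistics satisfying (1.1) and (1.2), allowing $N=1$. The Fourier–Stieltjes transform of $G(x/\sigma)$ is
$$e^{-q\sigma^2t^2/2}\Big(1+\frac{(it)^3}6(\lambda_1+3\lambda_2)\Big),\tag{3.3}$$
where $q\sigma^2=npq\,\mathrm Eg_1^2(X_1)$ and
$$\lambda_1=npq(q-p)\,\mathrm Eg_1^3(X_1),\qquad\lambda_2=(npq)^2\,\mathrm Eg_2(X_1,X_2)g_1(X_1)g_1(X_2).$$

Suppose that $N>n/2$. By (1.2) and (3.1), $U$ is also the statistic (1.1) formed from the complementary sample with the kernels $-g_1$ and $g_2$. This description interchanges $p$ and $q$ and leaves (3.3) unchanged, so it leaves $\Delta$ unchanged. It does not increase any of
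$$\beta_4/\sigma^4=\mathrm EZ^4,\qquad\gamma_2/\sigma^2=N^2\mathrm Eg_2^2(X_1,X_2)/\mathrm Eg_1^2(X_1),\qquad1/\rho.$$
The new sample size is $nq\ge Nq$. It therefore suffices to prove that $\Delta\ll\delta$ when $N\le n/2$ and $\sigma=1$.

In that case $|\lambda_1|+|\lambda_2|\ll\sqrt\delta$ by the Cauchy–Schwarz inequality, and so $\Delta\ll1+\sqrt\delta$. Hence we may also assume that $\delta$ is smaller than a suitable absolute constant. In particular, $N\ge1/\delta$ is large. From now on $\hat G(t)$ denotes (3.3).

*Step 2: The bandwidth.* Fix the pairs and write
$$Q=y_0+\sum_ky_k\varepsilon_k+\sum_{k<l}y_{kl}\varepsilon_k\varepsilon_l,\qquad y_{lk}=y_{kl},\qquad\eta=(\delta+\|Q\|^2)^{1/2}.$$
By Lemma 5.2, $\mathrm E\eta^2\le2\delta$. If $\eta\ge1$, set $\Theta=1$.

If $\eta<1$, put $\mu=\eta^{5/4}$. For $I\subset\{1,\dots,N\}$ and $k\in I$ define
$$r_k=y_k+\sum_{l\notin I}y_{kl}\varepsilon_l,\qquad V=\sum_{j<l;\ j,l\in I}y_{jl}\varepsilon_j\varepsilon_l.$$
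As a function of the signs indexed by $I$,
$$U=\text{constant}+\sum_{k\in I}(d_k+r_k)\varepsilon_k+V.\tag{3.4}$$
Set
$$\Theta=\eta^2+\frac{\|V\|^2}{\mu^2}+\frac8{c_1\mu}\sum_{k\in I}r_k^2.\tag{3.5}$$
For each $I$, this is a polynomial of degree at most 2 in the signs outside $I$.

We choose $I$ at random, independently of the signs. First let it contain each index independently with probability $\mu$. By Parseval's identity, the means of $\|V\|^2$ and $\sum_{k\in I}\|r_k\|^2$ are at most $\mu^2\eta^2$ and $2\mu\eta^2$, respectively. Since $\|r_k^2\|\le3\|r_k\|^2$ by (5.2), the mean of $\|\Theta\|$ is at most $C_1\eta^2$, with $C_1$ absolute. Now condition the law of $I$ on the event $\|\Theta\|\le2C_1\eta^2$. This event has probability at least $1/2$, so the conditioning at most doubles the mean of any non-negative function of $I$.

From now on $\mathrm E$ and $\mathrm E^*$ include averaging over this conditioned set. Whatever the value of $\eta$,
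$$\Theta\ge\delta,\qquad\|\Theta\|\ll\eta^2.\tag{3.6}$$

*Step 3: Smoothing.* Let $K$ be the kernel in (5.3), and put $f(t)=\mathrm EK(t\Theta)e^{itU}$. Apply (5.3) to $y=(U-x)/\Theta$, substitute $u=t\Theta$ and take expectations, which are finite sums. This gives
$$F(x)\le\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-itx}f(t)\big)\frac{dt}t.$$
By Fourier inversion, the right-hand side equals $G(x)$ when $f$ is replaced by $\hat G$. Thus $F-G\le C\delta$ will follow from
$$|f(t)-\hat G(t)|\ll\delta w(t),\qquad t>0.\tag{3.7}$$
The same result for $-U$, whose expansion is $1-G(-x)$, then gives $G-F\le C\delta$.

Two ranges of $t$ are immediate. For $t\le\delta$, we have $|\hat G(t)-1|\ll t^2\le\delta t$, while (5.4), (3.6) and Lemma 5.2 give
$$|f(t)-1|\ll t\,\mathrm E\Theta+t^2\,\mathrm EU^2\ll\delta t.$$
For $t\ge1/\delta$, we have $f(t)=0$ and $|\hat G(t)|\ll t^{-3/2}\le\delta w(t)$.

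*Step 4: The range $\delta\le t\le1/\delta$.* Put
$$f^*=\mathrm E^*K(t\Theta)e^{itU},\qquad h^*=\mathrm E^*(1+itQ)e^{itL},\qquad h(t)=\mathrm Eh^*.$$
We shall show that
$$|f^*-h^*|\ll\eta^2w(t)\qquad\text{whenever }S(t)\ge c_1m(t).\tag{3.8}$$
For all pairs we have $|f^*-h^*|\ll1+t\eta$. So (3.8), Lemma 2.1 and the Cauchy–Schwarz inequality imply
$$|f(t)-h(t)|\ll\delta w(t)+(1+t)e^{-c/\delta}\ll\delta w(t).$$
Lemma 4.1 gives the same bound for $|h(t)-\hat G(t)|$, and (3.7) follows.

To prove (3.8), fix pairs with $S(t)\ge c_1m(t)$. Since $m(t)\ge t-1$, Lemma 5.1 gives
$$|\mathrm E^*\xi e^{it(L+\theta Q)}|\ll\|\xi\|\big(e^{-ct}+(\theta t\eta)^{12}\big),\qquad0\le\theta\le1,\tag{3.9}$$
for every polynomial $\xi$ of degree at most 4 in the signs. In particular,
$$|h^*|\ll(1+t\eta)e^{-ct}.\tag{3.10}$$

*Case (a): $\eta\ge1$.* Here $\Theta=1$. For $t<1$, (5.4) gives $|f^*-h^*|\ll t+t\eta$. For $t\ge1$ we have $f^*=0$, and (3.10) applies.

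*Case (b): $\eta<1$ and $t\le\eta^{-3/4}$.* By (5.4) and Taylor's formula,
$$K(t\Theta)e^{itU}-(1+itQ)e^{itL}=-i\pi t\,\Theta e^{itU}-t^2\int_0^1(1-\theta)\,Q^2e^{it(L+\theta Q)}\,d\theta+O(t^2\Theta^2).$$
Apply (3.9) to $\xi=\Theta$, for each fixed $I$, and to $\xi=Q^2$. Both have norm $O(\eta^2)$, by (3.6) and (5.2). As $(t\eta)^{12}\le\eta^3$, we obtain
$$|f^*-h^*|\ll\eta^2\big((t+t^2)(e^{-ct}+\eta^3)+t^2\eta^2\big).$$
This is $O(\eta^2w(t))$, because $\eta\le\min\{1,t^{-4/3}\}$.

*Case (c): $\eta<1$ and $t>\eta^{-3/4}$.* By (3.10), $|h^*|\ll t^{-4}\le\eta^2w(t)$. If $t\ge\eta^{-2}$, then $t\Theta\ge1$ and $f^*=0$. Otherwise $w(t)\ge\eta$, so it is enough to prove that $|f^*|\ll\eta^3$.

Fix $I$ and the signs outside $I$. This fixes $\Theta$, and only values with $t\Theta<1$ contribute to $f^*$. By (3.5), $\Theta\ge\eta\|V\|/\mu$. Also $t\le m(t)$, since $1\le t\le1/\delta$. Therefore
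$$t\|V\|\le\frac\mu\eta=\eta^{1/4},\qquad t^2\sum_{k\in I}r_k^2\le\frac{c_1\mu t}8\le\frac{\mu S(t)}8.$$
Apply Lemma 5.1 with $\xi=1$ to (3.4), and use (3.2). The mean of $e^{itU}$ over the signs in $I$ is then
$$\ll\exp\Big\{\frac{\mu S(t)}{32}-\frac18\sum_{k\in I}\sin^2(td_k)\Big\}+\eta^3.$$
By the choice of $I$, and since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathrm E^*\exp\Big\{-\frac18\sum_{k\in I}\sin^2(td_k)\Big\}\le2\prod_{k=1}^N\Big(1-\frac\mu{16}\sin^2(td_k)\Big)\le2e^{-\mu S(t)/16}.$$
Hence $|f^*|\ll e^{-\mu S(t)/32}+\eta^3$. Finally, $m(t)\ge\eta^{-3/2}$ because $1/\delta\ge\eta^{-2}$. Thus $\mu S(t)\ge c_1\eta^{-1/4}$, and $|f^*|\ll\eta^3$. This proves (3.8) and the theorem. □

### 3.3. Proof of Corollary 1.2

Take $\sigma=1$. Then $\beta_4\ge1$ and $\gamma_2\le1+\gamma_4\le\beta_4+\gamma_4$. Since $\rho,q\le1$, both assertions follow from Theorem 1.1. □

## 4. Expansions

We keep the assumptions of Step 1: $\sigma=1$, $p\le1/2$ and $\delta$ is sufficiently small.

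**Lemma 4.1.** *For $\delta\le t\le1/\delta$, the function $h(t)=\mathrm E(1+itQ)e^{itL}$ satisfies*
$$|h(t)-\hat G(t)|\ll\delta w(t).$$

**Proof.** By (3.10) and Lemma 2.1, $|h(t)|\ll(1+t)e^{-ct}$, and the same bound holds for $\hat G$. For $t\ge\delta^{-1/8}$ both functions are therefore $O(t^{-9})$, and $t^{-9}\le\delta w(t)$. Assume from now on that $t\le\delta^{-1/8}$.

Write $x_a=g_1(a)$, and let $|u|$ be the Euclidean norm of $u\in\mathbb C^{\mathscr A}$. By (2.1) and the Cauchy–Schwarz inequality,
$$p\sum_ax_a^2=1,\qquad p\sum_a|x_a|^3\le\sqrt\delta,\qquad p\sum_ax_a^4\le\delta,\tag{4.1}$$
$$\sum_{a\ne b}|g_2(a,b)u_av_b|\le p^{-1}\sqrt\delta\,|u|\,|v|.\tag{4.2}$$

*Step 1: The Erdős–Rényi representation.* Let $\nu_a$, $a\in\mathscr A$, be independent Bernoulli variables with mean $p$. Put
$$P_j=\mathrm P\Big\{\sum_a\nu_a=j\Big\},\qquad\varphi(z)=\mathrm Ee^{iz(\nu_a-p)},\qquad z_a=s+tx_a.$$
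Stirling's formula gives $1/P_N\ll\sqrt N$. Given $\sum\nu_a=N$, the set $\{a:\nu_a=1\}$ is a sample drawn without replacement. Hence, by (1.2) and (3.1),
$$h(t)=\frac1{2\pi P_N}\int_{-\pi}^\pi J(s)\,ds,\qquad J(s)=\mathrm E\big(1+it\mathscr Q(\nu-p\mathbf 1)\big)e^{i\sum_az_a(\nu_a-p)}.$$
By independence,
$$J(s)=\prod_a\varphi(z_a)-\frac{it}2\sum_{a\ne b}g_2(a,b)\varphi'(z_a)\varphi'(z_b)\prod_{a'\ne a,b}\varphi(z_{a'}).\tag{4.3}$$

We compare $J$ with
$$J_0(s)=\varphi^n(s)\Big(\hat G(t)+\tfrac12q(q-p)t^2e^{-qt^2/2}(e^{-is}-1)\Big).$$
The integrals of $\varphi^n(s)$ and $e^{-is}\varphi^n(s)$ over $[-\pi,\pi]$ are $2\pi P_N$ and $2\pi P_{N+1}$. As $P_{N+1}/P_N=N/(N+1)$,
$$\frac1{2\pi P_N}\int_{-\pi}^\pi J_0(s)\,ds=\hat G(t)+O\big(\delta t^2e^{-t^2/4}\big).$$
It remains to prove that
$$\sqrt N\int_{-\pi}^\pi|J(s)-J_0(s)|\,ds\ll\delta w(t).\tag{4.4}$$
We split the integral at $|s|=s_0$, where $s_0=\delta^{-1/6}N^{-1/2}\le\delta^{1/3}$.

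*Step 2: The range $s_0<|s|\le\pi$.* Direct calculation gives
$$|\varphi(z)|^2=1-4pq\sin^2(z/2),\qquad|\varphi'(z)|=2pq|\sin(z/2)|.$$
Thus $|\varphi(z)|\le e^{-p\sin^2(z/2)}$, and $|J_0(s)|\ll|\varphi(s)|^n\le e^{-Ns^2/\pi^2}$ for all $|s|\le\pi$. Put $D=p\sum_a\sin^2(z_a/2)$. By (4.2) and (4.3),
$$|J(s)|\ll(1+t\sqrt\delta\,D)e^{-D}\ll e^{-D/2}.$$
By (3.2) and (4.1), $D\ge Ns^2/(2\pi^2)-t^2/4$. For $|s|>s_0$ and small $\delta$, this is at least $Ns^2/40$. The present range therefore contributes $O(\exp\{-c\delta^{-1/3}\})=O(\delta^2)$ to (4.4), and $\delta^2\le\delta w(t)$.

*Step 3: The range $|s|\le s_0$.* On the interval $pz^2\le1$ we have $|\varphi(z)-1|\le1/2$, so $\psi=\log\varphi$ is well defined. This interval contains $s$ and every $z_a$, since $\sqrt p\,|x_a|\le\delta^{1/4}$ by (4.1). For $1\le j\le4$ we have $|\varphi^{(j)}|\le2p$, and hence $|\psi^{(j)}|\ll p$ on the interval. Moreover,
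$$\psi''(0)=-pq,\qquad\psi'''(0)=-ipq(q-p).$$
Formula (4.3) becomes
$$J(s)=\exp\Big\{\sum_a\psi(z_a)\Big\}\big(1-it\mathscr Q(u)\big),\qquad u_a=\psi'(z_a).\tag{4.5}$$

Put $\omega=|s|+(1+t)\sqrt\delta$. Then $\omega\le3\delta^{1/3}$ and $t^2\omega\ll1$. Expand first about $s$ and then about 0, using $\sum x_a=0$ and (4.1):
$$\begin{aligned}\sum_a\psi(z_a)&=n\psi(s)+\frac{t^2}{2p}\psi''(s)+\frac{t^3}6\psi'''(s)\sum_ax_a^3+O(\delta t^4)\\&=n\psi(s)-\frac{qt^2}2-\frac i2q(q-p)t^2s+\frac{(it)^3}6\lambda_1+O(t^2\omega^2).\end{aligned}\tag{4.6}$$

Similarly, $u_a=\psi'(s)-pqtx_a+v_a$ with $|v_a|\ll pt|x_a|(|s|+t|x_a|)$. By (4.1), $|pqtx|\le\sqrt p\,t$ and $|v|\ll\sqrt p\,t\omega$. The constant $\psi'(s)$ drops out of $\mathscr Q(u)$ by (3.1), so (4.2) gives
$$-it\mathscr Q(u)=(it)^3p^2q^2\mathscr Q(x)+O(\sqrt\delta\,t^3\omega)=\frac{(it)^3}2\lambda_2+O(t^2\omega^2).\tag{4.7}$$
In the last equality we used $p^2q^2\mathscr Q(x)=\frac12(1-1/n)\lambda_2$ and $1/n\le\omega$.

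The terms $t^2s$, $t^3\lambda_1$ and $t^3\lambda_2$ are all $O(t^2\omega)$, and $-is=e^{-is}-1+O(s^2)$. Substituting (4.6) and (4.7) in (4.5), we obtain
$$|J(s)-J_0(s)|\ll|\varphi(s)|^n\,e^{-t^2/4}(t^2+t^4)\,\omega^2.$$
Since $|\varphi(s)|^n\le e^{-Ns^2/\pi^2}$ and $1/N\le\delta$, this range contributes $O(\delta(t^2+t^6)e^{-t^2/4})$ to (4.4). This proves (4.4) and the lemma. □

## 5. Auxiliary results

**Lemma 5.1.** *Let $\ell=a_0+\sum_ka_k\varepsilon_k$, $V$ and $\xi$ be polynomials in finitely many independent uniform signs. Suppose that $\ell$ and $V$ are real, $\deg V\le2$ and $\deg\xi\le4$. Then*
$$|\mathrm E\xi e^{i(\ell+V)}|\ll\|\xi\|\Big(\exp\Big\{-\frac14\sum_{k\ge1}\sin^2a_k\Big\}+\|V\|^{12}\Big).$$

**Proof.** Expand
$$e^{i\ell}=e^{ia_0}\prod_k(\cos a_k+i\varepsilon_k\sin a_k)=\sum_Bc_B\prod_{k\in B}\varepsilon_k.$$
For every $d$,
$$\sum_{|B|\le d}|c_B|^2\le2^d\sum_B2^{-|B|}|c_B|^2=2^d\prod_k\big(1-\tfrac12\sin^2a_k\big).$$
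The monomials are orthonormal. Hence every polynomial $P$ of degree at most $d$ satisfies
$$|\mathrm EPe^{i\ell}|\le2^{d/2}\|P\|\exp\Big\{-\frac14\sum_{k\ge1}\sin^2a_k\Big\}.\tag{5.1}$$

The lemma is trivial if $\|V\|>1$. Otherwise take $P=\xi\sum_{j=0}^{11}(iV)^j/j!$, which has degree at most 26. Hölder's inequality and (5.2) give $\|P\|\ll\|\xi\|$ and
$$\mathrm E|\xi e^{iV}-P|\le\mathrm E|\xi|V^{12}\ll\|\xi\|\,\|V\|^{12}.$$
Now apply (5.1). □

**Lemma 5.2.** *For $n\ge4$, we have $\mathrm EL^2\le\sigma^2$ and $\mathrm EQ^2\le\gamma_2/N$.*

**Proof.** By (1.2), $\mathrm Eg_1(X_1)g_1(X_2)\le0$, which gives the first bound. Put $M=\mathrm Eg_2^2(X_1,X_2)$. Averaging over the variable with the largest index and using (1.2), we find
$$\mathrm Eg_2(X_1,X_2)g_2(X_1,X_3)=-\frac M{n-2},\qquad\mathrm Eg_2(X_1,X_2)g_2(X_3,X_4)=\frac{2M}{(n-2)(n-3)}.$$
Consequently,
$$\mathrm EQ^2=\binom N2M\Big(1-\frac{2(N-2)}{n-2}+\frac{(N-2)(N-3)}{(n-2)(n-3)}\Big)\le N^2M=\frac{\gamma_2}N.\qquad\square$$

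It remains to state the two quoted inequalities. For the first, see also O'Donnell (2014, Theorem 9.21). For complex polynomials we apply it to the real and imaginary parts.

**Theorem (Bonami 1970).** *If $P$ is a real polynomial of degree at most $d$ in independent uniform signs, then*
$$(\mathrm E|P|^r)^{1/r}\le(r-1)^{d/2}\|P\|,\qquad r\ge2.\tag{5.2}$$

The second is Prawitz's smoothing inequality, which we need only for a point mass.

**Theorem (Prawitz 1972).** *Let $K(u)=(1-u)\pi u\cot(\pi u)+u-i\pi u(1-u)$ for $0<u<1$, and $K(u)=0$ for $u\ge1$. Then, for every real $y$,*
$$\mathrm I\{y\le0\}\le\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(K(u)e^{iuy}\big)\frac{du}u.\tag{5.3}$$

The formula for $K$ shows that, uniformly in $u>0$,
$$K(u)=O(1),\qquad K(u)=1+O(u),\qquad K(u)=1-i\pi u+O(u^2).\tag{5.4}$$

## References

Alberink, I.B. and Bentkus, V. (2001) Berry–Esseen bounds for von Mises and U-statistics. *Lithuanian Math. J.*, **41**, 1–16.

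Bentkus, V., Götze, F. and van Zwet, W.R. (1997) An Edgeworth expansion for symmetric statistics. *Ann. Statist.*, **25**, 851–896.

Berkowitz, R. (2018) A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527.

Bloznelis, M. and Götze, F. (2000) An Edgeworth expansion for finite-population U-statistics. *Bernoulli*, **6**, 729–760.

Bloznelis, M. and Götze, F. (2001) Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. *Ann. Statist.*, **29**, 899–917.

Bloznelis, M. and Götze, F. (2002) An Edgeworth expansion for symmetric finite population statistics. *Ann. Probab.*, **30**, 1238–1265.

Bonami, A. (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, **20**, 335–402.

Erdős, P. and Rényi, A. (1959) On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, **4**, 49–61.

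Grebennikov, A. and Kwan, M. (2025) Edge-statistics beyond $1/e$. arXiv:2510.24691.

Höglund, T. (1978) Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.*, **5**, 69–71.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026) Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

Kokic, P.N. and Weber, N.C. (1990) An Edgeworth expansion for U-statistics based on samples from finite populations. *Ann. Probab.*, **18**, 390–404.

Kwan, M., Sudakov, B. and Tran, T. (2019) Anticoncentration for subgraph statistics. *J. London Math. Soc.*, **99**, 757–777.

O'Donnell, R. (2014) *Analysis of Boolean Functions*. Cambridge: Cambridge University Press.

Prawitz, H. (1972) Limits for a distribution, if the characteristic function is given in a finite domain. *Skand. Aktuar. Tidskr.*, 138–154.

Robinson, J. (1978) An asymptotic expansion for samples from a finite population. *Ann. Statist.*, **6**, 1005–1011.
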